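\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\clconv}{\overline{\operatorname{conv}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{Canonical Set-Valued Oracles at the Optimal Rate\\ via Curved Templates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An oracle whose forecasts affect their own outcome can avoid choosing among self-fulfilling answers by reporting a set, the least fixed point of an isotone operator. Heitzig, who proposed this, showed that a safe and $\eps$-self-consistent version of that answer can be computed in a bounded number of steps. For a $d$-dimensional question his bound exceeds $(3d/\eps)^{d+2}$.

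We determine how many steps are really needed. The number is $(\Theta(\sqrt d/\eps))^{(d+1)/2}$, with absolute constants. The upper bound keeps all the earlier guarantees and assumes nothing about how the world reacts. It comes from rounding answers with large balls at fixed centres in place of halfspaces with fixed normals. The lower bound holds for every randomised procedure. We also show that iteration in any intersection-closed family of convex sets can take on the order of $\eps^{-d}$ steps, so for $d\ge2$ the earlier method cannot be tuned to this rate.

For Lipschitz reactions there is a sharp threshold. Every constant above one leaves the exponent $(d+1)/2$ unchanged, while at constant one $\lceil4\sqrt d/\eps\rceil$ steps suffice.
\end{abstract}

\section{Introduction}

People act on forecasts, and so a forecast can help to bring about its own truth \citep{grunberg1954,perdomo2020}. If several forecasts would each come true once announced, then whoever selects one also selects what happens. That is an unwelcome power to give to an AI system that was meant only to answer questions.

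\citet{heitzig2026} removes this power by having the oracle report a credal set. The report is the least set that contains the world's reaction to each of its own subsets. It exists by the theorem of Knaster and Tarski \citep{tarski1955}, but iteration may need infinitely many stages to reach it. His construction therefore culminates in a finite computation theorem (his Theorem~17, with Theorem~16 and Proposition~19). Answers in the unit cube of $\mathbb R^d$ are rounded outwards to a fixed family of polytopes, with error at most $3d/k$, and the rounded iteration stops within
\begin{equation}\label{eq:old}
 \bigl((2k+1)^d-1\bigr)\cdot2dk^2+1
\end{equation}
steps. At accuracy $\eps$ this exceeds $(3d/\eps)^{d+2}$. We know of no later improvement.

\paragraph{The cost of fixing the rule}
The rounding must be specified before the question is known, and it must preserve inclusion so that a least fixed point exists. Heitzig observes that his error is linear in the mesh size, whereas approximations fitted to the individual set achieve a quadratic error. He attributes the loss to fixing the facet normals beforehand. We show that a rule can be fixed beforehand, preserve inclusion, and still have quadratic error.

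\paragraph{Contribution}
Our main result gives matching upper and lower bounds on the number of steps (Section~\ref{sec:setting}). We first explain why intersection-closed families of convex sets cannot attain it (Section~\ref{sec:barrier}). We then construct a rounding that does (Sections~\ref{sec:round} and~\ref{sec:compute}), and show that no procedure is faster (Section~\ref{sec:lower}). Last, we locate the Lipschitz constant at which the problem becomes easy (Section~\ref{sec:lip}). All proofs are in the technical appendix.

\paragraph{Related work}
Iterating in an intersection-closed family is the standard method of abstract interpretation \citep{cousot1979}. Heitzig's family is a discretised template domain \citep{sankaranarayanan2005}, and nonlinear templates were studied by \citet{adje2010}.

Our geometric ingredients have clear precedents. Probing a convex set from a net on a surrounding sphere is the idea behind the quadratic approximation of \citet{dudley1974}, and \citet{bronshtein1976} found the metric entropy of convex sets. \citet{baier2013} represent reachable sets as complements of unions of balls centred on a grid. \citet{kraft2018} shows that distance functions sampled at faraway grid points give the Hausdorff distance between convex sets to second order, and our error estimate rests on the same effect. What we add is an isotone finite rounding whose chains have optimal length, together with the lower bounds. These use the convexly separated sequences of \citet{artstein2004}, who already suggested that such sequences should measure algorithmic complexity.

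Recent algorithms for Tarski fixed points, such as that of \citet{chen2026}, return \emph{some} fixed point and so do not compute the canonical answer. For point forecasts, \citet{anagnostides2026} find a transition in complexity at Lipschitz constant one, and Section~\ref{sec:lip} gives a counterpart for sets. Its easy side adapts the iteration of \citet{halpern1967}, with step sizes and a residual estimate in the manner of \citet{sabach2017}.

\section{Which Answers Count as Canonical?}\label{sec:setting}

We centre the unit cube, writing $Q=[-\frac12,\frac12]^d$ and $D=\sqrt d$ for its diameter. Let $B$ be the closed Euclidean unit ball and $d_H$ the Hausdorff distance. Let $\K$ be the complete lattice of closed convex subsets of $Q$, including $\emptyset$, and put $C\oplus t=(C+tB)\cap Q$.

A \emph{reaction} $f$ assigns to each announcement $C\subseteq Q$ the value $f(C)\in Q$ that the forecast quantity would then take. Its \emph{anchor} is $a=f(\emptyset)$. The operator to be iterated, Heitzig's $F_{\mathrm{cvx}}$, is
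\[
 F(C)=\clconv\{f(C'):C'\subseteq C\},\qquad C\in\K .
\]
Our results hold whether the sub-answers $C'$ range over all sets or only over $\K$. The operator is isotone, and the canonical answer $C^\bot$ is its least fixed point. The even-handed answer $C^\star$ is the least fixed point containing $\SC=\{p:f(\{p\})=p\}$.

To allow for error, let $P_\eps$ be the least fixed point of $C\mapsto F(C)\oplus\eps$. This would be the canonical answer if every reaction were uncertain by $\eps$.

\begin{definition}[Approximately canonical answers]
A set $C\in\K$ is \emph{$\eps$-canonical} if
\begin{gather}
 F(C)\subseteq C\subseteq F(C)\oplus\eps,\label{eq:sc}\\
 C^\bot\subseteq C\subseteq P_\eps.\label{eq:least}
\end{gather}
\end{definition}

By \eqref{eq:sc}, no reading of the report falsifies it, and the report is $\eps$-self-consistent in Heitzig's sense. By \eqref{eq:least}, it is least up to the permitted error. Every outward discretisation of the construction has these properties.

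\begin{lemma}\label{lem:canon}
If $\Phi:\K\to\K$ is isotone and $F(C)\subseteq\Phi(C)\subseteq F(C)\oplus\eps$ for all $C$, then the least fixed point of $\Phi$ is $\eps$-canonical.
\end{lemma}

In particular, Heitzig's finite answer is $(3d/k)$-canonical. As in \eqref{eq:old}, a \emph{step} is one evaluation of $F$. Let $T(d,\eps)$ be the least $q$ such that some randomised procedure with at most $q$ steps finds, for every reaction, an $\eps$-canonical answer with probability at least $2/3$. The procedure may evaluate $F$ at any members of $\K$, chosen adaptively.

\begin{theorem}[The optimal rate]\label{thm:main}
For all $d\ge1$ and $0<\eps\le\sqrt d$,
\[
 \frac23\Bigl(\frac{\sqrt d}{70\,\eps}\Bigr)^{(d+1)/2}-1
 \;\le\;T(d,\eps)\;\le\;
 \Bigl(\frac{1000\sqrt d}{\eps}\Bigr)^{(d+1)/2}.
\]
The upper bound is achieved deterministically, by iterating an isotone operator from below to its least fixed point within a finite family of polytopes that depends only on $d$ and $\eps$.
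\end{theorem}

In fixed dimension the exponent of $1/\eps$ thus falls from $d+2$ to $(d+1)/2$, and it cannot fall further.

\section{Why Not a Better Family of Polytopes?}\label{sec:barrier}

Call $R:\K\to\K$ an \emph{$\eps$-rounding} if it is isotone and $C\subseteq R(C)\subseteq C\oplus\eps$ for all $C$. Lemma~\ref{lem:canon} then applies to $R\circ F$. The usual source of roundings is a \emph{closure system}, meaning a family $\M\subseteq\K$ that contains $\emptyset$ and $Q$ and is closed under intersection. One rounds $C$ to the smallest member $\M(C)$ containing it. It is natural to look for a more economical closure system, but there is a limit to what that can achieve.

\begin{theorem}[Closure systems are slow]\label{thm:barrier}
Let $\M\subseteq\K$ be a finite closure system for which $C\mapsto\M(C)$ is an $\eps$-rounding. For some reaction, the iteration of $\M\circ F$ from $\emptyset$ takes at least $(48\eps)^{-d}$ steps.
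\end{theorem}

Such a family has to approximate about $\eps^{-d}$ different halfspaces. When their approximations are intersected in a suitable order, each one removes something new, and a reaction can make the iteration climb the whole resulting chain.

\section{Rounding With Balls}\label{sec:round}

We avoid this obstacle by intersecting \emph{nonconvex} sets and taking the convex hull afterwards. For an integer $k\ge1$, fix a set of centres and a unit of squared distance,
\[
 S_k=\bigl\{s\in\tfrac1k\mathbb Z^d:\ \bigl||s|-D\bigr|\le D/k\bigr\},
 \qquad \eta=\frac d{4k^2}.
\]
Around each centre, remove the largest open ball that misses $C$ and whose squared radius is a multiple of $\eta$. That is, for nonempty $C\in\K$ put
\begin{gather*}
 q_s(C)=\bigl\lfloor\dist(s,C)^2/\eta\bigr\rfloor,\\
 X_k(C)=\bigl\{x\in Q:|x-s|^2\ge\eta\,q_s(C)\text{ for all }s\in S_k\bigr\},\\
 R_k(C)=\conv X_k(C),
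\end{gather*}
and let $R_k(\emptyset)=\emptyset$. We call the integer vector $(q_s(C))_{s\in S_k}$ the \emph{code} of $C$.

\begin{theorem}[Quadratic uniform approximation]\label{thm:approx}
$R_k$ is an $\eps_k$-rounding, where $\eps_k=\sqrt d/(2k^2)$. It commutes with all symmetries of the cube, and its values form a finite family of polytopes. For fixed $d\ge2$ this family has $\exp(O(\eps_k^{-(d-1)/2}))$ members.
\end{theorem}

By Bronshtein's theorem, any family that approximates all convex answers this well has $\exp(\Omega(\eps_k^{-(d-1)/2}))$ members, whether or not the approximation preserves inclusion.

The gain has a simple explanation. Tilting a supporting halfspace by an angle $\alpha$ lifts it off a flat face by about $\alpha$. Moving the centre of a distant ball sideways by $\alpha$ changes its distance to a given point only by about $\alpha^2$.

\section{Computing the Answer}\label{sec:compute}

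As a set grows, each entry of its code can only fall. There are about $k^{d-1}$ entries, each with about $k^2$ possible values, and this bounds the length of the iteration.

\begin{theorem}[Finite computation]\label{thm:finite}
For every reaction, $R_k\circ F$ has a least fixed point $\widehat C^\bot_k$ and a least fixed point $\widehat C^\star_k$ containing $\{a\}\cup\SC$. Iteration from $\emptyset$ and from $\clconv(\{a\}\cup\SC)$, respectively, reaches them within $3d\,(11k)^{d+1}$ steps. Both satisfy \eqref{eq:sc} with $\eps=\eps_k$. Moreover $\widehat C^\bot_k$ is $\eps_k$-canonical and $C^\star\subseteq\widehat C^\star_k$.
\end{theorem}

The oracle still has nothing to choose, since $R_k$ does not depend on the question and the report is a least fixed point. Because $R_k$ respects the symmetries of the cube, relabelling coordinates or replacing an event by its complement simply relabels the report.

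\paragraph{A worked example}
Suppose we ask for two probabilities at accuracy $0.01$. The earlier theorem requires $k=600$, and \eqref{eq:old} is then above $2\cdot10^{12}$. Theorem~\ref{thm:finite} requires $k=9$ and gives fewer than $6\cdot10^6$ steps.

\section{Can Anything Be Faster?}\label{sec:lower}

A procedure might try to skip ahead, bisect, or guess. In the worst case this does not help.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $d$ and $\eps>0$ there are $N\ge(\sqrt d/(70\eps))^{(d+1)/2}$ reactions with the following property. If one of them is drawn uniformly, a procedure with at most $q$ steps outputs a set satisfying \eqref{eq:least} with probability at most $(q+1)/N$. Each of these reactions has $P_\eps=C^\bot\oplus\eps$.
\end{theorem}

The reactions add points one at a time, each far from the hull of its predecessors, and they stop at a hidden index. One step tests only one index. The last clause of the theorem shows that the difficulty arises even when the exact answer is insensitive to small errors.

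\section{Variants for Lipschitz Reactions}\label{sec:lip}

The reactions just described are discontinuous, and one may hope that regular ones are easier. Call $f$ \emph{$L$-Lipschitz} if $|f(C)-f(C')|\le L\,d_H(C,C')$ for all nonempty $C,C'$.

\begin{theorem}[A threshold at one]\label{thm:threshold}
Consider only $L$-Lipschitz reactions.
\begin{enumerate}
\item[\textup{(a)}] For fixed $d$ and $L>1$, finding an $\eps$-canonical answer still takes $\Theta(\eps^{-(d+1)/2})$ steps as $\eps\to0$, with or without randomisation.
\item[\textup{(b)}] For $L\le1$, a fixed deterministic rule finds one in $\lceil4\sqrt d/\eps\rceil$ steps.
\item[\textup{(c)}] For $L<1$, every $\eps$-canonical $C$ satisfies $d_H(C,C^\bot)\le\eps/(1-L)$.
\end{enumerate}
\end{theorem}

For $L\ge1$ we claim no bound like (c), and neither does the earlier theorem. Small errors can then accumulate, as they do in outer approximations of reachable sets \citep{collins2007}.

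\paragraph{Counting single reactions}
Each step takes a hull over infinitely many sub-answers. If we can only evaluate $f$ itself, one announcement at a time, the cost is much higher. The order of its logarithm can also be determined.

\begin{proposition}\label{prop:single}
Fix $d\ge2$ and $L>0$, and consider $L$-Lipschitz reactions that depend only on the closed convex hull of the announcement. As $\eps\to0$, finding an $\eps$-canonical answer takes $\exp(\Theta(\eps^{-(d-1)/2}))$ evaluations of $f$, with or without randomisation.
\end{proposition}

\section{Open Questions and Conclusion}

Our lower bounds use the requirement \eqref{eq:least} that the answer be nearly least. How many steps are needed if any set satisfying \eqref{eq:sc} will do? How does the cost pass from (b) to (a) in Theorem~\ref{thm:threshold} when $L-1$ tends to zero with $\eps$? Which natural classes of reactions escape Proposition~\ref{prop:single}?

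For the canonical answer, the number of steps is now known up to a constant factor in every fixed dimension. The optimal rate is attained by a symmetric least-fixed-point rule laid down in advance, so an oracle could not improve that rate by being given freedom in how it searches.

\appendix
\section{Technical Appendix}

We restate each result briefly before proving it. We use the Knaster--Tarski theorem in the following form: an isotone self-map $\Phi$ of a complete lattice has a least fixed point, and this lies below every $W$ with $\Phi(W)\subseteq W$. We also use the theorem of \citet{bronshtein1976}: for fixed $d\ge2$, the nonempty compact convex subsets of a fixed ball have $d_H$-covering number $\exp(\Theta(\xi^{-(d-1)/2}))$ at scale $\xi\to0$. The same then holds for packing numbers, and for subsets of any fixed convex body with interior points.

The volume $V_d$ of $B$ satisfies $V_dD^d\le(2\pi e)^{d/2}$, because $\Gamma(1+d/2)\ge(d/2e)^{d/2}$. In lower bounds we define reactions on $\K$ and extend them by $f(A)=f(\clconv A)$. This changes neither $F$ nor the Lipschitz constant.

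\begin{lemma}[restating Lemma~\ref{lem:canon}]
If $\Phi$ is isotone and lies between $F$ and $F\oplus\eps$, its least fixed point $C$ is $\eps$-canonical.
\end{lemma}

\begin{proof}
The equation $C=\Phi(C)$ gives \eqref{eq:sc}. From $F(C)\subseteq C$ we get $C^\bot\subseteq C$. From $\Phi(P_\eps)\subseteq F(P_\eps)\oplus\eps=P_\eps$ we get $C\subseteq P_\eps$.
\end{proof}

\section{Closure Systems}

\begin{theorem}[restating Theorem~\ref{thm:barrier}]
In every finite closure system $\M\subseteq\K$ of accuracy $\eps$, some reaction makes the iteration take at least $(48\eps)^{-d}$ steps.
\end{theorem}

\begin{proof}
We may assume $\eps<1/48$.

\emph{Where a rounded halfspace is nearest to the origin.}
Let $x=\rho u$ with $|u|=1$ and $0<\rho\le1/8$. Put $H=\{y\in Q:\langle y,u\rangle\le\rho\}$ and $M=\M(H)$. The largest $r$ with $rB\subseteq M$ lies in $[\rho,\rho+\eps]$. We claim that
\begin{equation}\label{eq:contact}
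 z\in\partial M\cap rB\quad\Longrightarrow\quad|z-x|\le3\eps .
\end{equation}
Such a $z$ equals $rv$ for a unit vector $v$. A hyperplane supporting $M$ at $z$ also supports $rB$, so $\langle y,v\rangle\le r$ for all $y\in M$. Write $v=cu+bu'$ with $b\ge0$ and $c^2+b^2=1$, where $u'\perp u$ is a unit vector, or zero if $b=0$. If $c\le0$ then $v/2\in H$, contradicting $r<1/2$. Hence $c>0$ and $1-c\le b$. The point $y=\rho u+u'/4\in H$ gives $\rho c+b/4\le\rho+\eps$, so $b/4\le\eps+b/8$ and $b\le8\eps$. Thus $|z-x|\le\eps+\rho|v-u|\le\eps+2b/8\le3\eps$.

\emph{A long chain.}
Take a maximal set $x_1,\dots,x_n$ in $\frac18B\setminus\{0\}$ with mutual distances above $6\eps$. Comparing volumes gives $n\ge(48\eps)^{-d}$. Let $M_i,r_i$ be as above, numbered so that $r_1\ge\dots\ge r_n$, and pick $z_i\in\partial M_i\cap r_iB$. For $l<i$ we have $z_i\in r_lB\subseteq M_l$. Also $z_i\notin\partial M_l$, since otherwise \eqref{eq:contact} would give $|x_i-x_l|\le6\eps$. So $z_i$ is interior to $Q\cap M_1\cap\dots\cap M_{i-1}$ but not to $M_i$. These intersections therefore decrease strictly $n$ times.

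\emph{A reaction that climbs it.}
Refine this chain to a maximal chain $\emptyset=A_0\subsetneq\dots\subsetneq A_N=Q$ in $\M$, so that $N\ge n$. Choose $p_i\in A_i\setminus A_{i-1}$ and set $p_{N+1}=p_N$. By induction and maximality, $\M(\conv\{p_1,\dots,p_i\})=A_i$. Define $f(C)=p_{i+1}$, where $i$ is least with $C\subseteq A_i$. For $i<N$ we get $F(A_i)=\conv\{p_1,\dots,p_{i+1}\}$, and hence $\M(F(A_i))=A_{i+1}$.
\end{proof}

\section{The Rounding and Its Iteration}

\begin{lemma}[Size of the code]\label{lem:code}
$|S_k|\le13d\,(11k)^{d-1}$, and $0\le q_s(C)\le25k^2$ for all $s\in S_k$ and all nonempty $C\in\K$.
\end{lemma}

\begin{proof}
The cubes of side $1/k$ centred on $S_k$ have disjoint interiors. They lie in the shell $\bigl||x|-D\bigr|\le3D/(2k)$, whose volume is at most $dV_d(5D/2)^{d-1}\cdot3D/k$. Hence
\[
 |S_k|\le3d\,(2\pi e)^{d/2}(5k/2)^{d-1}\le13d\,(11k)^{d-1}.
\]
For $s\in S_k$ and $x\in Q$ we have $|s-x|\le5D/2$, and $(5D/2)^2/\eta=25k^2$.
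\end{proof}

\begin{theorem}[restating Theorem~\ref{thm:approx}]
$R_k$ is a symmetric $\eps_k$-rounding with finitely many values, all of them polytopes. For fixed $d\ge2$ it has $\exp(O(k^{d-1}))$ values.
\end{theorem}

\begin{proof}
The definition gives $C\subseteq X_k(C)$. Enlarging $C$ can only lower its code, so $X_k$ and $R_k$ are isotone. Both $Q$ and $S_k$ are invariant under signed permutations of the coordinates, which gives the symmetry.

\emph{The estimate.}
Let $x\in X_k(C)$ with $t=\dist(x,C)>0$. Let $y$ be the point of $C$ nearest to $x$, and put $v=(x-y)/t$. The ray from $x$ in direction $v$ meets the sphere of radius $D$ about the origin at a point $z=x+\lambda v$. Since $|x|\le D/2$, we have $\lambda\ge D/2$.

Round each coordinate of $z$ at random to a neighbouring multiple of $1/k$, preserving its mean. The resulting point $s$ satisfies $|s-z|\le D/k$, so $s\in S_k$. Also $\mathbb Es=z$ and $\mathbb E|s-z|^2\le d/(4k^2)=\eta$. Therefore
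\[
 \mathbb E|s-x|^2\le\lambda^2+\eta .
\]
By convexity $\langle y'-y,v\rangle\le0$ for all $y'\in C$, so $\dist(s,C)\ge\langle s-y,v\rangle$. Taking means and using Jensen's inequality,
\[
 \mathbb E\dist(s,C)^2\ge(\lambda+t)^2 .
\]
As $x\in X_k(C)$, every outcome satisfies $|s-x|^2\ge\dist(s,C)^2-\eta$. Together these give $(\lambda+t)^2\le\lambda^2+2\eta$, so $t\le\eta/\lambda\le2\eta/D=\eps_k$. Thus $X_k(C)$ lies in the convex set $C\oplus\eps_k$, and so does $R_k(C)$.

\emph{The values are polytopes.}
Let $x$ be an extreme point of the compact convex set $R_k(C)$. Then $x\in X_k(C)$. Each constraint active at $x$ has a normal, which is a coordinate vector for a facet of $Q$ and $x-s$ for a sphere. Suppose $v\ne0$ were orthogonal to all these normals. On each active sphere we would have $|x\pm tv-s|^2=|x-s|^2+t^2|v|^2$, so $x\pm tv\in X_k(C)$ for small $t$, contradicting extremality.

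Hence some $d$ active constraints have independent normals. If all of them are facets, they determine $x$. Otherwise, subtracting one sphere equation from the other sphere equations leaves $d-1$ independent linear equations and one sphere, which have at most two common solutions. So there are finitely many extreme points.

\emph{Counting the values.}
By Lemma~\ref{lem:code} there are finitely many codes. For $d\ge2$, Bronshtein's theorem splits $\K\setminus\{\emptyset\}$ into $\exp(O(k^{d-1}))$ classes of $d_H$-diameter at most $\eta/(5D)$. Within one class $\dist(s,C)^2$ varies by at most $\eta$, so $q_s$ takes at most two values. Each class therefore contributes at most $2^{|S_k|}=\exp(O(k^{d-1}))$ codes.
\end{proof}

\begin{theorem}[restating Theorem~\ref{thm:finite}]
Iterating $\Phi=R_k\circ F$ reaches $\widehat C_k^\bot$ and $\widehat C_k^\star$ within $3d(11k)^{d+1}$ steps. Both satisfy \eqref{eq:sc} for $\eps_k$, the first is $\eps_k$-canonical, and the second contains $C^\star$.
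\end{theorem}

\begin{proof}
Let $C_0$ be either starting set and $C_{i+1}=\Phi(C_i)$. Since $a=f(\emptyset)$ and $p=f(\{p\})$ for $p\in\SC$, we have $C_0\subseteq F(C_0)\subseteq C_1$. So the $C_i$ increase, and the codes of the nonempty sets $F(C_i)$ are nonincreasing in each entry. By Lemma~\ref{lem:code}, two consecutive codes agree within the first
\[
 25k^2|S_k|+2\le325\,dk^2(11k)^{d-1}+2\le3d\,(11k)^{d+1}
\]
evaluations. Equal codes have equal roundings, so a fixed point has then been reached. By induction, every fixed point containing $C_0$ contains all the $C_i$, so the one reached is least.

Theorem~\ref{thm:approx} gives \eqref{eq:sc}, and Lemma~\ref{lem:canon} applies to $\widehat C^\bot_k$. Finally, for the second starting set, $F$ maps the lattice $\{C\in\K:C\supseteq C_0\}$ into itself and has least fixed point $C^\star$ there. So $F(\widehat C^\star_k)\subseteq\widehat C^\star_k$ implies $C^\star\subseteq\widehat C^\star_k$.
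\end{proof}

\section{The Lower Bound}

\begin{lemma}[A convexly separated sequence]\label{lem:sep}
There are $p_1,\dots,p_N\in Q$ with $N\ge(D/(70\eps))^{(d+1)/2}$ such that each $p_i$ has distance at least $2\eps$ from the convex hull of its predecessors.
\end{lemma}

\begin{proof}
Put $\delta=2\eps$ and $\alpha=\sqrt{D\delta}$. Let $A(r)$ be the surface measure of $Q\cap\partial(rB)$, which is counting measure if $d=1$. As $\int_0^\infty A(r)\,dr=1$, some $r_0\in(0,\delta]$ has $\sum_{n\ge0}A(r_0+n\delta)\ge1/\delta$. For each radius $r=r_0+n\delta$, choose a maximal subset of $Q\cap\partial(rB)$ with mutual distances at least $\alpha$. List all these points by nondecreasing radius.

Let $p$ be a listed point, of radius $r\le D/2$. An earlier point $p'$ on a smaller sphere has $\langle p',p/r\rangle\le r-\delta$. One on the same sphere has $\langle p',p/r\rangle=r-|p-p'|^2/(2r)\le r-\delta$. This proves the separation.

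A ball of radius $\alpha$ covers measure at most $dV_d\alpha^{d-1}$ of any sphere, because surface area is monotone under inclusion of convex bodies. By maximality of the chosen subsets,
\[
 N\ge\frac1{\delta\,dV_d\,\alpha^{d-1}}
 \ge\frac{(D/\delta)^{(d+1)/2}}{d\,(2\pi e)^{d/2}}
 \ge\Bigl(\frac D{8\pi e\,\eps}\Bigr)^{(d+1)/2},
\]
where the last inequality uses $d\le2^{(d+1)/2}$. It remains to note that $8\pi e<70$.
\end{proof}

\begin{theorem}[restating Theorem~\ref{thm:lower}]
With $N$ as in Lemma~\ref{lem:sep}, there are reactions $f_1,\dots,f_N$, each with $P_\eps=C^\bot\oplus\eps$, on which $q$ steps achieve \eqref{eq:least} with average probability at most $(q+1)/N$.
\end{theorem}

\begin{proof}
Put $K_i=\conv\{p_1,\dots,p_i\}$, with $K_0=\emptyset$. Let $\iota(C)$ be the largest $i\in\{0,\dots,N\}$ such that $\dist(p_l,C)<\eps$ for all $1\le l\le i$. Then $\iota$ is isotone, and Lemma~\ref{lem:sep} gives $\iota(K_i)=\iota(K_i\oplus\eps)=i$.

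\emph{The reactions.}
For $1\le j\le N$, define a nondecreasing function $n_j$ by $n_j(j)=j$ and $n_j(i)=\min(i+1,N)$ for $i\ne j$. Fix a map $\chi:[0,\infty)\to\{1,\dots,N\}$ that takes every value on every open interval and has $\chi(0)=N$. With $\diam\emptyset=0$, set
\[
 f_j(C)=p_{\min\{\chi(\diam C),\,n_j(\iota(C))\}} .
\]
We claim that its operator is
\begin{equation}\label{eq:Fj}
 F_j(C)=K_{n_j(\iota(C))}.
\end{equation}
Monotonicity of $\iota$ and $n_j$ gives ``$\subseteq$''. For the converse, suppose first that $C$ has positive diameter. Shrinking $C$ slightly about one of its points leaves $\iota$ unchanged, since the inequalities defining $\iota$ are strict. Meanwhile $\chi(\diam C)$ runs through all its values, so every $p_l$ with $l\le n_j(\iota(C))$ occurs as a reaction. If $C$ has at most one point, then $\iota(C)\le1$ and $n_j(\iota(C))\le2$. In that case $f_j(\emptyset)=p_1$ and $f_j(C)=p_{n_j(\iota(C))}$ already generate the right-hand side.

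\emph{The answer reveals $j$.}
By \eqref{eq:Fj}, iteration from $\emptyset$ gives $C^\bot=K_j$, and the padded iteration gives $P_\eps=K_j\oplus\eps$. So every $C$ satisfying \eqref{eq:least} has $\iota(C)=j$.

\emph{One step tests one index.}
Run a deterministic procedure, answering each query $C$ by $K_{\min(\iota(C)+1,N)}$. By \eqref{eq:Fj} this is also its run on $f_j$, unless $j$ is among the at most $q$ values $\iota(C)$ of its queries. The output of this run is correct for at most one further $j$. So the procedure succeeds on at most $q+1$ of the reactions. Averaging over random choices extends the bound to randomised procedures.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound follows from $(q+1)/N\ge2/3$. For the upper bound take $k=\lceil\sqrt{D/(2\eps)}\,\rceil$. Then $\eps_k\le\eps$, so $\widehat C_k^\bot$ is $\eps$-canonical, and $\eps\le D$ gives $k^2\le2D/\eps$. Since $3d\le2^{d+1}$, Theorem~\ref{thm:finite} uses at most $(22k)^{d+1}\le(968D/\eps)^{(d+1)/2}$ steps.
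\end{proof}

\section{Lipschitz Reactions}

\subsection{Constants Above One}

The hard reactions read two things from an announcement. Its coarse shape selects a direction, and its fine detail near one small cap decides how far out the reaction lies in that direction.

\begin{theorem}[restating Theorem~\ref{thm:threshold}(a)]\label{thm:liplower}
For fixed $d$ and $L>1$, $L$-Lipschitz reactions require $\Theta(\eps^{-(d+1)/2})$ steps.
\end{theorem}

\begin{proof}
Only the lower bound remains to be shown. Dilation preserves Lipschitz constants and changes $\eps$ by a constant factor, so we work in $Q=[-2,2]^d$. Let $u_l$ denote the $l$th coordinate vector and $[t]_0^b=\min(b,\max(0,t))$.

\emph{Selecting a direction.}
For $w\in\mathbb R^{d-1}$ with $|w|\le1/2$, let $\theta(w)=(w,\sqrt{1-|w|^2})$. Then
\[
 |w-w'|\le|\theta(w)-\theta(w')|\le2|w-w'| .
\]
Fix a Lipschitz path $\phi$ from $[0,\frac12]$ into the unit ball of $\mathbb R^{d-1}$ that starts at $0$ and visits $u_1,\dots,u_{d-1}$. Fix $0<\mu<\min(1,L-1)$. Choose first $\beta\in(0,\frac14]$ and then $\kappa\in(0,\beta/(8\sqrt d)]$ so small that
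\[
 \nu:=\beta\Lip(\phi)+2\kappa\sqrt d/\beta\le(L-1-\mu)/5 .
\]
For nonempty $C\in\K$ put
\[
 \tau(C)=\Bigl[\min_{x\in C}x_d\Bigr]_0^{1/2},\qquad
 \sigma_l(C)=\Bigl[\tfrac2\beta\max_{x\in C}x_l-1\Bigr]_0^1\quad(l<d),
\]
and $w(C)=\beta\phi(\tau(C))+\kappa\sigma(C)$. The map $C\mapsto w(C)$ is $\nu$-Lipschitz, and $|w(C)|\le1/2$.

\emph{Selecting a radius.}
Put $\zeta=\eps/\mu$ and $\delta=4\zeta$, and assume $\eps$ is so small that $2\delta\le\kappa$. List all pairs $(r_i,w_i)$, $1\le i\le N$, with
\[
 r_i\in(1+\delta\mathbb Z)\cap(1,1+\kappa],\qquad
 w_i\in3\sqrt\delta\,\mathbb Z^{d-1}\cap[0,\kappa]^{d-1},
\]
by nondecreasing $r_i$. Then $N=\Omega(\eps^{-(d+1)/2})$. Let $p_i=r_i\theta(w_i)$ and $m_i(C)=\max_{l\le i}\dist(p_l,C)$, with $m_0=0$. For $j\in\{0,\dots,N\}$ and $1\le i\le N$, define functions of $C$ by
\[
 E_{ij}=\begin{cases}m_{i-1}&i\ne j,\\ \max(m_{j-1},\,m_j-\zeta)&i=j,\end{cases}
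 \qquad
 \pi_{ij}=\max\bigl\{0,\ m_i-\eps+\mu\min(E_{ij},2\zeta)\bigr\}.
\]
The reactions are given by $f_j(\emptyset)=0$ and $f_j(C)=\varrho_j(w(C),C)\,\theta(w(C))$, where
\[
 \varrho_j(w,C)=\max\Bigl\{1,\ \max_i\bigl(r_i-\pi_{ij}(C)-|w-w_i|\bigr)\Bigr\}.
\]
The function $\varrho_j$ takes values in $[1,2]$. It is isotone and $(1+\mu)$-Lipschitz in $C$, and $1$-Lipschitz in $w$. Hence $f_j$ has Lipschitz constant at most $1+\mu+5\nu\le L$.

\emph{The operators.}
We claim that
\begin{equation}\label{eq:sat}
 F_j(C)=\clconv\Bigl(\{0\}\cup\bigl\{\varrho_j(w(C'),C)\,\theta(w(C')):\emptyset\ne C'\subseteq C,\ C'\in\K\bigr\}\Bigr).
\end{equation}
The inclusion ``$\subseteq$'' holds because $\varrho_j$ is isotone and the hull contains $0$. For the converse let
\[
 Z=\{x:x_d\ge\tfrac12,\ x_l\le\beta/2\text{ for all }l<d\},
\]
which contains the ball of radius $2\kappa$ around every $p_i$. Given $C'$, put $C''=\conv(C'\cup(C\cap Z))\subseteq C$. Because of the clipping in $\tau$ and $\sigma$, we have $w(C'')=w(C')$. If the $i$th term in $\varrho_j(w,C)$ exceeds $1$, then $\pi_{ij}(C)<\kappa$, so $m_i(C)<2\kappa$. The points of $C$ nearest to $p_1,\dots,p_i$ then lie in $Z$, so that term has the same value at $C''$. Thus $\varrho_j(w,C'')=\varrho_j(w,C)$ for all $w$, and $f_j(C'')$ is the point that $C'$ contributes to \eqref{eq:sat}.

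\emph{One step tests at most two indices.}
By \eqref{eq:sat}, $F_j(C)\ne F_0(C)$ requires $\pi_{jj}(C)\ne\pi_{j0}(C)$. This in turn requires $m_{j-1}(C)<2\zeta$ and $m_j(C)>m_{j-1}(C)+\zeta$. The sequence $m_i(C)$ is nonnegative and nondecreasing, so at most two indices $j$ qualify.

\emph{For $f_0$, the set $C^\bot$ contains every $p_i$.}
It contains $0$ and is convex, so it contains $\theta(w(C'))$ for each of its nonempty sub-answers $C'$. Taking $C'=\{0\}$ shows that it contains the segment $[0,u_d]$. Taking $C'=\{tu_d\}$ with $0\le t\le1/2$ shows that it contains $\theta(\beta u_l)$ for all $l<d$. For $b\in[0,1]^{d-1}$, the sub-answer
\[
 C'=\conv\bigl(\{0\}\cup\{\tfrac{1+b_l}2\,\theta(\beta u_l):l<d\}\bigr)
\]
has $w(C')=\kappa b$. So \eqref{eq:sat} gives $\varrho_0(w_i,C^\bot)\,\theta(w_i)\in C^\bot$ for every $i$.

Suppose $i$ is the first index with $p_i\notin C^\bot$. At $C^\bot$ we then have $m_{i-1}=0$ and $m_i=\dist(p_i,C^\bot)>0$, so $\pi_{i0}=\max(0,m_i-\eps)<m_i\le r_i$. By convexity $C^\bot$ contains $(r_i-\pi_{i0})\theta(w_i)$. The distance of this point from $p_i$ is less than $m_i$, a contradiction.

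\emph{For $f_j$ with $j\ge1$, the set $P_\eps$ lies in $(r_j+\eps)B$.}
Let
\[
 W=\{x\in r_jB:\langle x,\theta(w_j)\rangle\le r_j-\delta\}.
\]
It suffices to show $f_j(C)\in W$ for all $C\subseteq W\oplus\eps$, since then $P_\eps\subseteq W\oplus\eps$. This is clear for $C=\emptyset$. For nonempty $C$ we have $m_j\ge\delta-\eps\ge3\zeta$. So every $i\ge j$ has $E_{ij}\ge2\zeta$, and hence $\pi_{ij}=m_i+\eps\ge\dist(p_i,W)$. It follows that
\begin{equation}\label{eq:block}
 r_i-\pi_{ij}\le r_j,\qquad\text{and}\qquad r_i-\pi_{ij}\le r_j-\delta\quad\text{if }w_i=w_j .
\end{equation}
For $i<j$, \eqref{eq:block} holds by the order of the list.

Write $f_j(C)=\varrho\,\theta(w)$ with $w=w(C)$. If $\varrho\le r_j-\delta$ we are done. Otherwise $\varrho>1$, so $\varrho=r_i-\pi_{ij}-|w-w_i|$ for some $i$. By \eqref{eq:block} we get $\varrho\le r_j$, $w_i\ne w_j$ and $|w-w_i|<\delta\le\sqrt\delta$. Hence $|w-w_j|\ge2\sqrt\delta$, and so
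\[
 \langle f_j(C),\theta(w_j)\rangle\le\varrho\,(1-2\delta)\le r_j-\delta .
\]
Thus $f_j(C)\in W$.

\emph{Conclusion.}
At least $N/2$ indices $j$ have $r_j\le r_N-\delta$. For these, a correct output omits $p_N$, whereas for $f_0$ it contains $p_N$. Run a randomised $q$-step procedure on $f_0$. It tests at most $2q$ indices, so one of these $j$ is tested with probability at most $4q/N$. Unless $j$ is tested, the runs on $f_0$ and $f_j$ with the same random choices coincide. Success with probability $2/3$ on both therefore requires $4q/N\ge1/3$, that is, $q\ge N/12$.
\end{proof}

\subsection{Constants at Most One}

\begin{lemma}\label{lem:lip}
If $f$ is $L$-Lipschitz, then $F(C\oplus t)\subseteq F(C)\oplus Lt$ for all $C\in\K$ and $t\ge0$.
\end{lemma}

\begin{proof}
For a nonempty $A\subseteq C\oplus t$, put $A'=C\cap(\overline A+tB)$. This is a sub-answer of $C$, it lies in $\K$ whenever $A$ does, and $d_H(A,A')\le t$. So $f(A)\in F(C)\oplus Lt$. That set is closed and convex, and it also contains the anchor.
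\end{proof}

\begin{theorem}[restating Theorem~\ref{thm:threshold}(b) and (c)]
Let $L\le1$ and $\gamma_n=2/(n+2)$. Define, with Minkowski sums,
\[
 U_0=Q,\qquad U_n=(1-\gamma_n)F(U_{n-1})+\gamma_nQ .
\]
Then $U_n$ is $\eps$-canonical for $n\ge4D/\eps$. If $L<1$, then $P_\eps\subseteq C^\bot\oplus\frac{\eps}{1-L}$.
\end{theorem}

\begin{proof}
Write $\ex(A,A')=\max_{x\in A}\dist(x,A')$ for nonempty $A,A'\in\K$. Lemma~\ref{lem:lip} gives $\ex(F(A),F(A'))\le\ex(A,A')$.

\emph{Self-consistency.}
For $n\ge1$, convexity lets us write
\begin{align*}
 U_n&=(1-\gamma_n)F(U_{n-1})+(\gamma_n-\gamma_{n+1})Q+\gamma_{n+1}Q,\\
 U_{n+1}&=(1-\gamma_n)F(U_n)+(\gamma_n-\gamma_{n+1})F(U_n)+\gamma_{n+1}Q .
\end{align*}
Starting from $U_1\subseteq U_0$, termwise comparison shows inductively that $U_{n+1}\subseteq U_n$. Hence $F(U_n)\subseteq U_{n+1}\subseteq U_n$, which also gives $C^\bot\subseteq U_n$.

The same comparison shows that $\Delta_n=\ex(U_n,U_{n+1})$ satisfies
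\[
 \Delta_0\le\frac D3,\qquad \Delta_n\le\frac n{n+2}\,\Delta_{n-1}+\frac{2D}{(n+2)(n+3)} .
\]
As $n(n+3)+(n+2)\le(n+2)^2$, induction gives $\Delta_n\le2D/(n+3)$. So for $n\ge4D/\eps$,
\[
 \ex(U_n,F(U_n))\le\Delta_n+\gamma_{n+1}D\le\frac{4D}{n+3}\le\eps .
\]

\emph{Containment in $P_\eps$.}
Put $t_n=\ex(U_n,F(P_\eps))$. Since $P_\eps=F(P_\eps)\oplus\eps$ and $Q$ is convex, we have $\ex(U_n,P_\eps)\le\max(0,t_n-\eps)$. Therefore
\[
 t_n\le(1-\gamma_n)\max(0,t_{n-1}-\eps)+\gamma_nD .
\]
We show $t_n\le\max(\eps,D-n\eps/3)$ by induction, starting from $t_0\le D$. If $t_{n-1}>\eps$, then
\[
 t_n\le\frac n{n+2}\Bigl(D-\frac{(n+2)\eps}3\Bigr)+\frac{2D}{n+2}=D-\frac{n\eps}3 .
\]
If $t_{n-1}\le\eps$, then $t_n\le\gamma_nD$. Should $\gamma_nD$ exceed $\eps$, we have $D-n\eps/3\ge D-n\gamma_nD/2=\gamma_nD$, so the bound holds in this case too. For $n\ge3D/\eps$ we obtain $t_n\le\eps$, which says $U_n\subseteq P_\eps$.

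\emph{Contractions.}
For $L<1$ and $t=\eps/(1-L)$, Lemma~\ref{lem:lip} gives
\[
 F(C^\bot\oplus t)\oplus\eps\subseteq C^\bot\oplus(Lt+\eps)=C^\bot\oplus t .
\]
Hence $P_\eps\subseteq C^\bot\oplus t$.
\end{proof}

\subsection{Single Reactions}

\begin{proposition}[restating Proposition~\ref{prop:single}]
For fixed $d\ge2$ and $L>0$, $L$-Lipschitz reactions on $\K$ require $\exp(\Theta(\eps^{-(d-1)/2}))$ evaluations of $f$.
\end{proposition}

\begin{proof}
\emph{Upper bound.}
Put $\xi=\eps/(4L)$. Evaluate $f$ at $\emptyset$ and on a $\xi$-net $\mathcal N$ of $\K\setminus\{\emptyset\}$, which by Bronshtein's theorem can be chosen of the stated size. These values determine the isotone map
\[
 G(C)=\conv\bigl(\{a\}\cup\{f(K):K\in\mathcal N,\ K\subseteq C\oplus\xi\}\bigr)\oplus\tfrac\eps4 .
\]
The net property gives $F(C)\subseteq G(C)$, and Lemma~\ref{lem:lip} gives $G(C)\subseteq F(C)\oplus\frac\eps2$. Choose $k$ with $\eps_k\le\eps/2$. Iterating $R_k\circ G$ from $\emptyset$ reaches its least fixed point with no further evaluations of $f$, and Lemma~\ref{lem:canon} applies.

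\emph{Lower bound.}
Use $Q=[-2,2]^d$ and $\theta,\phi,\tau$ as in the proof of Theorem~\ref{thm:liplower}. Take $\beta\in(0,\frac14]$ with $8\beta\Lip(\phi)\le L$, and let $\eps\le1/2$. The simplex
\[
 \Sigma=\conv\{0,u_d,\theta(\beta u_1),\dots,\theta(\beta u_{d-1})\}
\]
has interior points. So it contains $n=\exp(\Omega(\eps^{-(d-1)/2}))$ nonempty closed convex sets $K$ at mutual distance at least $8\eps/L$. Define $L$-Lipschitz reactions with anchor $0$ by
\[
 g(C)=\theta\bigl(\beta\phi(\tau(C))\bigr),\qquad
 g_K(C)=\Bigl(1+\max\bigl\{0,\,2\eps-\tfrac L2d_H(C,K)\bigr\}\Bigr)g(C).
\]
For $g$ we have $P_\eps\subseteq(1+\eps)B$. For $g_K$, the sub-answers $\{tu_d\}$ show as before that $\Sigma\subseteq C^\bot$. Hence $C^\bot$ contains $g_K(K)$, which has norm $1+2\eps$. A correct output thus distinguishes $g$ from each $g_K$. But at any given $C$, at most one $g_K$ differs from $g$. The concluding argument of Theorem~\ref{thm:liplower} shows that at least $n/3$ evaluations are needed.
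\end{proof}

\end{document}
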